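# A First-Order Proof of Consistency and Sparsity for the Regularized Multi-output Gaussian Convolution Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized multi-output Gaussian convolution process (MGCP) of Wang, Wang, Song, Kirby and Wu predicts a target output from several sources and uses a penalty to discard unrelated ones. Its main guarantee is that the penalized estimator is consistent and sparse. The published proof treats these properties separately, with three Taylor expansions. In this paper, both are obtained from one deterministic inequality, which expresses that moving a coordinate of the estimator toward its true value cannot improve the objective. Summing over the coordinates gives the rate of convergence, and keeping a single coordinate gives sparsity. The argument applies to the exact likelihood and bounds the error of every nearby local maximizer explicitly. Three examples clarify how the hypotheses of the original theorems must be read.

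**Index Terms:** Gaussian process, transfer learning, penalized likelihood, consistency, sparsity.

## 1 Introduction

Multi-output Gaussian processes allow an output with few observations, the *target*, to borrow information from better observed outputs, the *sources*. An unrelated source can make the prediction worse, which is known as negative transfer. Wang et al. [1] address this by attaching a scale parameter to each source-target link and penalizing these parameters in the likelihood.

Three theorems support their method. The first says that a source with a vanishing link has no effect on the prediction. The other two form the main result: the penalized likelihood has a consistent local maximizer, and this estimator sets the links of unrelated sources exactly to zero with probability tending to one.

The proof of the main result follows Fan and Li [2] and has two parts. For consistency, the likelihood and the penalty are expanded to second order, and the resulting terms are compared uniformly on a sphere. For sparsity, the score is expanded as well, and the sign of a partial derivative is determined throughout a neighborhood. Both parts call for a separate estimate of the score at the true parameter.

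We replace the two parts by one computation at the estimator. The unpenalized maximum likelihood estimator (MLE) is close to the truth by hypothesis, and the score vanishes there. The score at the penalized estimator is therefore a well-conditioned matrix times the difference of the two estimators. First-order optimality then yields both conclusions. Our contributions are the following:

1. We derive consistency and sparsity from one coordinatewise inequality, with no second-order expansion and no comparison on a sphere.
2. We obtain finite-sample bounds, valid for every local maximizer near the truth, in terms of the error of the MLE.
3. We state the regularity that the proofs in [1] use implicitly. At three points the printed statements are looser than those proofs, and we show by example that each difference matters.

Section 2 reviews earlier proofs and fixes the setting. Section 3 proves the inequality and states its statistical consequences. Section 4 gives the examples, and Section 5 concludes. The short remaining proofs are in the appendices.

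## 2 Preliminaries

### 2.1 Related works on penalized likelihood

The theory of [2] was extended to a growing number of parameters in [3], to spatial regression in [4], and to pairs of convolved Gaussian processes in [5]. Kinoshita and Yoshida [6] treat global maximizers of penalized quasi-likelihoods, starting from a polynomial-type large deviation inequality.

Two lines of work are closest to our argument. Loh and Wainwright [7] bound the error of every stationary point by testing the first-order condition against the true parameter. We borrow this idea and apply it to each coordinate. Wang and Leng [8] replace the likelihood by a quadratic centered at an unpenalized estimator, and Suzuki and Yoshida [9] give very short proofs of consistency and sparsity for such a surrogate. The centering comes from these works, and our two bounds are counterparts of (5.2) and (5.3) in [9].

Reading exact zeros from an optimality condition is also standard; see Zou [10]. Section 3.4 explains what is gained by combining these ideas.

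### 2.2 Regularized MGCP

There are $q$ sources and one target $t$, observed as

$$
y_i=g_{ii}*Z_i+\epsilon_i\quad(1\le i\le q),\qquad
y_t=\sum_{j\in\{1,\dots,q,t\}}g_{jt}*Z_j+\epsilon_t. \tag{1}
$$

Here the $g_{ij}$ are square-integrable kernels, the $Z_j$ are Gaussian white noises, and the measurement errors $\epsilon_j$ are centered Gaussian with variances $\sigma_j^2>0$. All white noises and errors are independent. Write $f_j=y_j-\epsilon_j$, and let $\boldsymbol y$ collect all $N$ observations.

**Theorem 1.** *Let $g_{it}=0$ for all $i$ in a set $\mathcal U$ of sources. Let $\boldsymbol y_+$ contain the observations of the target and the remaining sources, and put $\boldsymbol C_+=\operatorname{cov}(\boldsymbol y_+)$ and $\boldsymbol k_+=\operatorname{cov}(\boldsymbol y_+,f_t(\boldsymbol x_*))$. For a new observation at $\boldsymbol x_*$,*

$$
y_t(\boldsymbol x_*)\mid\boldsymbol y\sim\mathcal N\Big(\boldsymbol k_+^T\boldsymbol C_+^{-1}\boldsymbol y_+,\ \operatorname{var}f_t(\boldsymbol x_*)+\sigma_t^2-\boldsymbol k_+^T\boldsymbol C_+^{-1}\boldsymbol k_+\Big).
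$$

*In particular, the sources in $\mathcal U$ play no part in the prediction.*

Appendix A deduces this from independence. Related observations appear in [5] and [11].

To select sources, write $g_{it}=\theta_i\tilde g_{it}$, and let these scales be the first $q$ coordinates of the parameter vector $\boldsymbol\theta$. They are called $\theta_{i0}$ in [1]. Let $L$ be the log-likelihood, and let $r_N\to\infty$ be the rate of the MLE. The proofs in [1] concern $L_{\mathbb P}=L-r_N^2\sum_{j\le q}\mathbb P_\gamma(\theta_j)$, which has the same local maximizers as

$$
F(\boldsymbol\theta)=\ell(\boldsymbol\theta)-\sum_{j=1}^q\mathbb P_\gamma(\theta_j),\qquad \ell=L/r_N^2. \tag{2}
$$

The penalty $\mathbb P_\gamma(u)$ is even, zero at zero, and nondecreasing in $|u|$. We take it to be lower semicontinuous, so that maxima on compact sets exist. The tuning parameter $\gamma>0$ depends on $N$.

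### 2.3 Standing conditions

Let $\boldsymbol\theta^*$ be the true parameter. Split the sources into the unrelated set $\mathcal U=\{j\le q:\theta_j^*=0\}$ and the active set $\mathcal A=\{j\le q:\theta_j^*\ne0\}$. The basic hypothesis of [1] is that the MLE $\hat{\boldsymbol\theta}_\#$ is $r_N$ consistent:

$$
\|\hat{\boldsymbol\theta}_\#-\boldsymbol\theta^*\|=O_P(r_N^{-1}). \tag{3}
$$

Put $r_0=\max_{j\in\mathcal A}|\mathbb P_\gamma'(\theta_j^*)|$. We work on a closed ball $B$ centered at $\boldsymbol\theta^*$ and contained in the interior of the parameter space. Its radius $\rho_N$ satisfies $\rho_N/(r_N^{-1}+r_0)\to\infty$, however slowly. The curvature of the penalty near the active values is

$$
b=\sup\big\{|\mathbb P_\gamma''(u)|:\ |u-\theta_j^*|\le\rho_N,\ j\in\mathcal A\big\}. \tag{4}
$$

If $\mathcal A$ is empty, then $r_0=b=0$.

The regularity condition on the likelihood is that the information has order $r_N^2$. Precisely, $\ell$ is twice continuously differentiable and, with probability tending to one,

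$$
m\boldsymbol I\preceq-\nabla^2\ell(\boldsymbol\theta)\preceq M\boldsymbol I\qquad\text{for all }\boldsymbol\theta\in B, \tag{5}
$$

where $m>0$ is constant and $M=O_P(1)$. Appendix B derives this from the regularity used in [1]. Nothing is required of the curvature outside $B$.

## 3 Proof development

Section 3.1 contains the core argument, which is deterministic. Section 3.2 lets $N$ grow, Section 3.3 discusses particular penalties and kernels, and Section 3.4 compares the proof with earlier ones.

### 3.1 A coordinatewise inequality

**Lemma 1.** *Fix data for which $\hat{\boldsymbol\theta}_\#\in B$ and (5) holds, and suppose $b<m$. Every local maximizer $\hat{\boldsymbol\theta}$ of the restriction of $F$ to $B$ satisfies*

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le\frac{M\|\hat{\boldsymbol\theta}_\#-\boldsymbol\theta^*\|+\sqrt q\,r_0}{m-b}. \tag{6}
$$

*If $j\in\mathcal U$, $\hat\theta_j\neq0$, and $\mathbb P_\gamma$ is differentiable at $\hat\theta_j$, then*

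$$
\mathbb P_\gamma'(|\hat\theta_j|)\le M\|\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_\#\|. \tag{7}
$$

**Proof.** Put $\boldsymbol\Delta=\hat{\boldsymbol\theta}-\boldsymbol\theta^*$, $\boldsymbol e=\hat{\boldsymbol\theta}_\#-\boldsymbol\theta^*$ and $\boldsymbol s=\nabla\ell(\hat{\boldsymbol\theta})$. Let $\boldsymbol H$ be the average of $-\nabla^2\ell$ over the segment joining the two estimators. Since $\nabla\ell(\hat{\boldsymbol\theta}_\#)=\boldsymbol 0$,

$$
\boldsymbol s=\boldsymbol H(\boldsymbol e-\boldsymbol\Delta),\qquad m\boldsymbol I\preceq\boldsymbol H\preceq M\boldsymbol I. \tag{8}
$$

Replace one coordinate $\hat\theta_j$ by $\hat\theta_j-\varepsilon\Delta_j$, with $\varepsilon>0$ small. The point stays in $B$, so $F$ does not increase. If $j\notin\mathcal A$, the penalty does not increase either, and hence neither does $\ell$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

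$$
\Delta_js_j\ \ge\
\begin{cases}
\Delta_j\,\mathbb P_\gamma'(\hat\theta_j)&\text{whenever }j\le q\text{ and the derivative exists},\\
0&\text{whenever }j\notin\mathcal A.
\end{cases} \tag{9}
$$

*Sum over the coordinates.* Use the second line of (9) outside $\mathcal A$. On $\mathcal A$, use the first line and the mean value bound $|\mathbb P_\gamma'(\hat\theta_j)|\le r_0+b|\Delta_j|$. By (8) and the Cauchy–Schwarz inequality,

$$
m\|\boldsymbol\Delta\|^2\le\boldsymbol\Delta^T\boldsymbol H\boldsymbol\Delta
=\boldsymbol\Delta^T\boldsymbol H\boldsymbol e-\boldsymbol\Delta^T\boldsymbol s
\le\big(M\|\boldsymbol e\|+\sqrt q\,r_0\big)\|\boldsymbol\Delta\|+b\|\boldsymbol\Delta\|^2,
$$

which gives (6).

*Keep one coordinate.* For $j\in\mathcal U$ we have $\Delta_j=\hat\theta_j$. Dividing the first line of (9) by $|\hat\theta_j|$ gives $\mathbb P_\gamma'(|\hat\theta_j|)\le|s_j|\le M\|\boldsymbol e-\boldsymbol\Delta\|$, which is (7). ∎

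### 3.2 Statistical properties for regularized MGCP

We now state Theorems 2 and 3 of [1], under the standing conditions of Section 2.3. As in [2], the existence of a local maximizer is asserted with probability tending to one.

**Theorem 2.** *If the MLE satisfies (3) and $b\to0$, then $L_{\mathbb P}$ has a local maximizer $\hat{\boldsymbol\theta}$ with*

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|=O_P(r_N^{-1}+r_0).
$$

This is (6) applied to a maximizer over $B$; see Appendix C. The objective without the factor $r_N^2$, displayed in Section 3.1 of [1], is covered by applying the theorem to the penalty $\mathbb P_\gamma/r_N^2$.

Sparsity requires the slope of the penalty near zero to be at least of order $\gamma$. The proof in [1] uses this slope throughout an interval of length $O(r_N^{-1})$, whereas the statement there has an iterated limit. We treat both versions.

**Theorem 3.** *Under the conditions of Theorem 2, let $\hat{\boldsymbol\theta}$ be any $r_N$ consistent local maximizer of $L_{\mathbb P}$, and let $r_N\gamma\to\infty$.*

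*(a) If, for every $K>0$,*

$$
\liminf_{N\to\infty}\ \inf_{0<u\le K/r_N}\gamma^{-1}\mathbb P_\gamma'(u)>0, \tag{10}
$$

*then $P(\hat\theta_j=0\text{ for all }j\in\mathcal U)\to1$.*

*(b) If only*

$$
\liminf_{N\to\infty}\ \liminf_{u\to0^+}\gamma^{-1}\mathbb P_\gamma'(u)>0, \tag{11}
$$

*then the $r_N$ consistent local maximizer can be chosen so that the same conclusion holds.*

Appendix D gives the proof. If an unrelated source were retained, the left side of (7) would be at least of order $\gamma$, while the right side is $O_P(r_N^{-1})$. This proves (a), and (b) reduces to (a). By Theorem 1, the fitted prediction then ignores every unrelated source with probability tending to one.

### 3.3 Application to common penalties and the Gaussian kernel

The smoothly clipped absolute deviation (SCAD) penalty [2] has slope $\gamma$ on $(0,\gamma]$ and is constant beyond a fixed multiple of $\gamma$. Suppose that $\gamma\to0$, $r_N\gamma\to\infty$ and $\rho_N\to0$. Then (10) holds and $r_0=b=0$ for large $N$. Thus the maximizer over $B$ is $r_N$ consistent and sparse.

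For the $L_1$ penalty with at least one active source, $r_0=\gamma$. By (12) in Appendix D, $r_N$ consistency then forces $r_N\gamma$ to be bounded. The choice $\gamma=r_N^{-1/2}$ suggested in [1] therefore does not meet all the hypotheses of Theorem 3. This conflict between the two requirements was already noted in [2].

With the Gaussian kernel, the length-scales of a vanishing link do not affect the distribution of the data. If they are estimated, the information matrix is singular, contrary to what is assumed in [1] and in (5). See [12] for a general theory of penalized non-identifiable models.

Because Lemma 1 is deterministic, it accommodates such parameters. Separate them from $\boldsymbol\theta$ as a vector $\boldsymbol\xi$ in a compact set $\Xi$. Assume that (3) and (5) hold uniformly in $\boldsymbol\xi$ for the likelihood with $\boldsymbol\xi$ fixed. Maximize over $B\times\Xi$ and apply the lemma at the fitted $\boldsymbol\xi$. The proofs of Theorems 2 and 3 then apply to $\boldsymbol\theta$ unchanged.

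### 3.4 Methodology contribution

Compared with [1] and [2], the exact identity (8) and a one-variable mean value bound replace three expansions with remainders. There is no supremum over a sphere and no sign analysis over a neighborhood. No estimate of the score at $\boldsymbol\theta^*$ is needed, since hypothesis (3) enters directly.

The shortest earlier argument we know is that of [9]. It compares objective values to obtain the rate and then turns to stationarity to obtain the zeros. It also concerns a different estimator, defined by a quadratic surrogate with weighted power penalties. Lemma 1 dispenses with both the surrogate and the comparison of values: the first-order condition needed for the zeros already contains the rate.

Theorem 1 of [7], designed for high dimensions, assumes a weakly convex penalty and gives an error of order $\gamma$. That is too large for Theorem 3, where $r_N\gamma\to\infty$. In (9), the unrelated coordinates enter the sum only through a sign. They therefore need no convexity or smoothness for (6), and only the active slope $r_0$ remains in the bound.

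## 4 Case studies

The following examples justify our reading of the hypotheses. They are not used in the proofs.

### 4.1 General settings

Take $q=1$, unit noise variances, $g_{11}=g$, $g_{1t}=\theta g$ and $g_{tt}=0$. Here $g$ is supported in $[0,1]$ with $\int g^2=1$, and only $\theta\in[-2,2]$ is unknown. Observe both outputs at $2,4,\dots,2n$, so that $N=2n$. The pairs are independent and centered Gaussian with covariance

$$
\begin{pmatrix}2&\theta\\ \theta&1+\theta^2\end{pmatrix}.
$$

This is a smooth, identifiable i.i.d. model with positive Fisher information. By classical likelihood theory, (3) and (5) hold with $r_N=\sqrt N$ on shrinking balls. Moreover, $\sqrt N(\hat\theta_\#-\theta^*)$ and $L'(\theta^*)/\sqrt N$ have centered nondegenerate normal limits. Throughout, $\gamma=N^{-1/4}$.

### 4.2 Case I: the factor $r_N^2$

Let $\theta^*=0$ and consider the unscaled objective $L-\gamma|\theta|$. It has an $r_N$ consistent local maximizer by Theorem 2. However, zero is a local maximizer only if $|L'(0)|\le\gamma$, and the probability of this event tends to zero. Sparsity thus requires the scaling adopted in the appendices of [1].

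### 4.3 Case II: curvature of the penalty

Let $\theta^*=1$, and define the penalty by integrating

$$
\mathbb P_\gamma'(u)=\gamma\,\frac{(u-1)^2}{(u-1)^2+N^{-2}},\qquad u>0.
$$

Then $r_0=0$ and $\mathbb P_\gamma''(\theta^*)=0$. Suppose that an $r_N$ consistent local maximizer $\hat\theta$ exists. Stationarity and (8) give

$$
0\le\mathbb P_\gamma'(\hat\theta)=H(\hat\theta_\#-\hat\theta)=o_P(\gamma).
$$

The slope is at least $\gamma/2$ when $|u-1|\ge1/N$. Hence $\hat\theta_\#\ge\hat\theta>1-1/N$ with probability tending to one, contradicting asymptotic normality. So Theorem 2 fails if $\mathbb P_\gamma''$ is controlled only at the true value. Control near that value, as in (4), is implicit in the expansion of the penalty in [1].

### 4.4 Case III: slope of the penalty

Let $\theta^*=0$ and $\mathbb P_\gamma(u)=\gamma\min(|u|,1/N)$, which satisfies (11). With probability tending to one, $|\hat\theta_\#|>1/N$, so the penalty is constant near $\hat\theta_\#$. The MLE is then itself a nonzero, $r_N$ consistent local maximizer. Under (11) alone, Theorem 3(b) therefore cannot be extended to every such maximizer.

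## 5 Conclusion

Consistency and sparsity of the regularized MGCP estimator follow from one first-order inequality, used once in summed form and once in a single coordinate. Probability enters only through the behavior of the unpenalized likelihood, so dependence among the observations needs no separate treatment.

As in [1], that behavior is assumed. Verifying it for particular designs, uniformly over unidentified length-scales, is a natural next step. Another is to allow the sources and the target to provide information at different rates.

## Appendix A: Proof of Theorem 1

By (1), the sources in $\mathcal U$ are functions of $(Z_i,\epsilon_i)_{i\in\mathcal U}$, while $(\boldsymbol y_+,y_t(\boldsymbol x_*))$ is a function of the other white noises and errors. The two groups are independent. Conditioning $y_t(\boldsymbol x_*)$ on $\boldsymbol y$ is therefore the same as conditioning it on $\boldsymbol y_+$, and the Gaussian conditioning formula gives the result. ∎

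## Appendix B: Regularity conditions

This appendix only matches Section 2.3 with the setting of [1].

Appendix D of [1] takes the information matrix $\boldsymbol I_N$ to be positive definite and $O_P(r_N^2)$. On balls of radius $U(r_N^{-1}+r_0)$, for arbitrarily large fixed $U$, its Taylor remainders replace $-\nabla^2L$ by $\boldsymbol I_N[1+o_P(1)]$. We give this step its usual meaning: uniformly on each such ball,

$$
\boldsymbol I_N^{-1/2}\big(-\nabla^2L(\boldsymbol\theta)\big)\boldsymbol I_N^{-1/2}=\boldsymbol I+o_P(1).
$$

On the same balls, $\mathbb P_\gamma''$ is replaced by its value at the true parameter, which is assumed to tend to zero. A convergence valid for every fixed $U$ remains valid for some sufficiently slow $U_N\to\infty$. This supplies the ball $B$, the condition $b\to0$, and the upper bound in (5).

The lower bound in (5) requires the least eigenvalue $\lambda_N$ of $\boldsymbol I_N$ to be at least of order $r_N^2$. This is used in [1] when the quadratic term is said to dominate, and it is condition (c4)(iii) there with $K(N)=r_N^2$.

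When $\boldsymbol I_N$ is the Fisher information, the lower bound also follows from (3). Indeed, $\boldsymbol W=\boldsymbol I_N^{-1/2}\nabla L(\boldsymbol\theta^*)$ is centered with identity covariance. Integrating the Hessian between $\boldsymbol\theta^*$ and the MLE gives

$$
\boldsymbol I_N^{1/2}(\hat{\boldsymbol\theta}_\#-\boldsymbol\theta^*)=\boldsymbol W+o_P(1).
$$

Let $\boldsymbol v$ be a unit eigenvector for $\lambda_N$. If $\lambda_N/r_N^2\to0$ along a subsequence, then (3) forces $\boldsymbol v^T\boldsymbol W\to0$ in probability along it. But $\boldsymbol v^T\boldsymbol W$ is a centered Gaussian quadratic form $\sum_ka_k(z_k^2-1)$, with independent standard normal $z_k$ and $2\sum_k a_k^2=1$. Its fourth moment is $3+48\sum_ka_k^4\le15$. By uniform integrability its variance would tend to zero, whereas it equals one.

## Appendix C: Proof of Theorem 2

The function $F$ is upper semicontinuous, so it attains its maximum over $B$ at some $\hat{\boldsymbol\theta}$. Since $r_N\rho_N\to\infty$ and $b\to0$, the hypotheses of Lemma 1 hold with probability tending to one. By (3) and (6),

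$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|=O_P(r_N^{-1}+r_0)=o_P(\rho_N).
$$

With probability tending to one, $\hat{\boldsymbol\theta}$ is thus interior to $B$, and hence a local maximizer of $L_{\mathbb P}$. ∎

## Appendix D: Proof of Theorem 3

**(a)** Both estimators are $r_N$ consistent, so Lemma 1 applies with probability tending to one. Fix $K>0$, and let $\kappa>0$ be smaller than the limit inferior in (10). Suppose that $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le K/r_N$ and that $\hat\theta_j\ne0$ for some $j\in\mathcal U$. For large $N$, (7) then gives

$$
\kappa\gamma\le M\|\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_\#\|.
$$

The right side is $O_P(r_N^{-1})=o_P(\gamma)$, so the probability of this inequality tends to zero. Consequently,

$$
\limsup_{N\to\infty} P(\hat\theta_j\ne0\text{ for some }j\in\mathcal U)\le\limsup_{N\to\infty} P\big(r_N\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|>K\big).
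$$

Letting $K\to\infty$ proves (a).

**(b)** At the given local maximizer, $\mathbb P_\gamma'(\hat\theta_j)=s_j$ for $j\in\mathcal A$, with probability tending to one. Hence (4) and (8) give

$$
r_0\le M\|\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_\#\|+b\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|=O_P(r_N^{-1}). \tag{12}
$$

By (11), the mean value theorem and $\mathbb P_\gamma\ge0$, there is a constant $\kappa>0$ such that, for each large $N$, $\mathbb P_\gamma(u)\ge\kappa\gamma|u|$ on some neighborhood of zero.

Let $\tilde F$ be $F$ with the penalty on the coordinates in $\mathcal U$ replaced by $\kappa\gamma|u|$. This penalty satisfies (10), and none of the preceding arguments requires the penalties on $\mathcal U$ and $\mathcal A$ to agree. By Theorem 2, (12) and part (a), $\tilde F$ has an $r_N$ consistent local maximizer $\tilde{\boldsymbol\theta}$ that vanishes on $\mathcal U$ with probability tending to one. On that event $F\le\tilde F$ near $\tilde{\boldsymbol\theta}$, with equality at $\tilde{\boldsymbol\theta}$. Therefore $\tilde{\boldsymbol\theta}$ is also a local maximizer of $F$. ∎
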